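\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\begin{document}
\begin{center}
\large{\textbf{A Short Proof of Adaptive Supremum Norm Posterior Contraction\\ for Wavelet Spike-and-Slab Regression}}
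\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an elementary proof of the theorem of Yoo, Rivoirard and Rousseau that a wavelet spike-and-slab posterior recovers a regression function and its derivatives at the adaptive minimax rate in supremum norm, when the error variance is unknown. The conditional posterior of one coefficient bounds its error by the noise level plus a small multiple of the largest error among the other coefficients. Taking a maximum closes this inequality. No tests, sieves or preliminary $L_2$-rate are needed. In dimension one we obtain the theorem as stated. In higher dimensions its design hypothesis cannot be met and its Besov ball is too large for the stated rate, so we prove it under a weaker, attainable design hypothesis over classical anisotropic balls. One argument covers all dimensions.
\end{abstract}

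\noindent\textbf{Keywords:} Posterior contraction, Supremum norm, Spike-and-slab, Conditional posterior, Anisotropic smoothness, Discrepancy.\\

\noindent\textbf{MSC2020 classifications:} Primary 62G08; secondary 62G20, 62F15

\section{Introduction}
Suppose that we observe
\begin{align}\label{eq:model}
Y_i=f(\bX_i)+\varepsilon_i,\qquad i=1,\dotsc,n,
\end{align}
at fixed, nearly uniform points $\bX_i\in[0,1]^d$, with independent $\mathrm{N}(0,\sigma^2)$ errors. Neither $\sigma$ nor the smoothness of $f$ is known. Yoo, Rivoirard and Rousseau \cite{yrr} put a spike-and-slab prior on the wavelet coefficients of $f$. Their main result, Theorem 4.2, says that the posterior of $f$ and of its mixed partial derivatives contracts in supremum norm at the minimax rate.

Non-adaptive rates in this norm go back to Gin\'e and Nickl \cite{gn11}, Castillo \cite{castillo} and Yoo and Ghosal \cite{yg}. Hoffmann et al.~\cite{hrs} obtained adaptive rates with the spike-and-slab prior in white noise, where the coefficients are independent under the posterior. Naulet \cite{naulet} treated density estimation, starting from an $L_2$-rate. Ro\v{c}kov\'a and Rousseau \cite{rr} obtained locally adaptive rates in white noise and in univariate regression with known variance. For the theorem of \cite{yrr} itself, we know of no proof other than the original one.

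The difficulty in \eqref{eq:model} is that the wavelets are not orthogonal on the design, so each coefficient is disturbed by the errors in all the others. In \cite{yrr} this interference is bounded in advance. The master theorem of Bayesian nonparametrics, with its tests, entropy bounds and sieves, first gives an $L_2$-rate. That rate gives a set on which the interference is small. On this set, three events are then analyzed as in \cite{hrs}: false inclusion, false exclusion and large estimation error.

We do not bound the interference in advance. Whatever its size, the error of a coefficient is with high probability at most twice the interference plus a multiple of $\sqrt{\log n/n}$. In turn, the interference is at most $o(1)$ times the largest error, plus a small deterministic term. These two inequalities bound each other, and the whole $L_2$ theory drops out. False exclusion needs no separate treatment, and $\sigma$ is handled by one comparison of likelihoods. The proof uses only the support and size of the wavelets and elementary probability.

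Several ingredients are borrowed. Isolating one coefficient by completing the square is from \cite{yrr}, and our two univariate estimates are variants of those in \cite{hrs}. Passing from coordinatewise inequalities to an $\ell_\infty$-bound through a nearly diagonal Gram matrix is familiar from the Lasso, see Lounici \cite{lounici}. Posterior $\ell_\infty$-rates in sparse linear regression, for other priors, are in Castillo et al.~\cite{csv} and Gao et al.~\cite{gvz}. The summation over levels is of the kind used for tensor product thresholding by Neumann and von Sachs \cite{nvs}.

For $d\geq2$ the statement in \cite{yrr} needs repair. By a theorem of Roth \cite{roth}, no design satisfies its hypothesis, so it holds only vacuously. Moreover, over the Besov ball defined there, its conclusion fails for every design. We therefore weaken the design hypothesis and use the classical anisotropic ball, which has the approximation property that \cite{yrr} relies on. Our theorem implies theirs as printed and has content in every dimension.

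Section \ref{sec:notation} fixes notation and Section \ref{sec:prior} gives the prior and the assumptions. Section \ref{sec:result} states the results and compares them with \cite{yrr}. They are proved in Section \ref{sec:proof}, using two deterministic lemmas from Section \ref{sec:lemmas}.

\section{Notations}\label{sec:notation}
For multi-indices, $|\bj|=\sum_lj_l$ and $\br\cdot\bj=\sum_lr_lj_l$, and inequalities such as $\bj<\bW$ hold in every coordinate. We write $D^{\br}=\partial^{|\br|}/\partial x_1^{r_1}\cdots\partial x_d^{r_d}$. The inner product of $L_2([0,1]^d)$ is $\langle\cdot,\cdot\rangle$. The empirical one is $\langle g,h\rangle_n=n^{-1}\sum_ig(\bX_i)h(\bX_i)$, with norm $\|\cdot\|_n$, and we apply it also to the vectors $\bY=(Y_i)$ and $\beps=(\varepsilon_i)$. Throughout,
\[
t=\sqrt{\log n/n}.
\]
All statements are for large $n$. The meaning of ``large'', and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ and $o(\cdot)$, never depend on the smoothness $\bal$, the true function $f_0$ or a wavelet index.

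\section{Wavelet prior and assumptions}\label{sec:prior}
In direction $l$ we use the $\eta$-regular wavelets on $[0,1]$ of Cohen et al.~\cite{cdv}, $\eta\geq1$, starting at a fixed level $N_l\geq1$. The $2^{N_l}$ father wavelets are listed as level $N_l-1$. The products $\psi_a(\bx)=\prod_l\psi_{j_l,k_l}(x_l)$, with $a=(\bj,\bk)$ and $j_l\geq N_l-1$, form an orthonormal basis of $L_2([0,1]^d)$. We call $a$ a father index if $j_l=N_l-1$ for all $l$.

The univariate father and mother wavelets of level $j$ have supports of length $O(2^{-j})$ with bounded overlap, and their derivatives of order $0\leq r<\eta+1$ are $O(2^{(r+1/2)j})$. Hence, if all $r_l<\eta+1$,
\begin{align}\label{eq:wavelet}
\|D^{\br}\psi_{\bj,\bk}\|_1\lesssim2^{\br\cdot\bj-|\bj|/2},\qquad
\Big\|\sum_{\bk}|D^{\br}\psi_{\bj,\bk}|\Big\|_\infty\lesssim2^{\br\cdot\bj+|\bj|/2}.
\end{align}
For $\bW\geq\bN$, let $K_{\bW}$ be the orthogonal projection onto the span of $\{\psi_{\bj,\bk}:\bj<\bW\}$. The products of father wavelets at level $\bW$ form an orthonormal basis of this span and also satisfy \eqref{eq:wavelet}. Expanding in them gives
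\begin{align}\label{eq:bernstein}
\|D^{\br}K_{\bW}g\|_\infty\lesssim2^{\br\cdot\bW}\|g\|_\infty.
\end{align}

Choose $\bJ$ with $2^{J_l}\asymp t^{-1/d}$. The set $\Lambda_n=\{(\bj,\bk):\bj<\bJ\}$ then has $q=2^{|\bJ|}\asymp\sqrt{n/\log n}$ elements. The prior $\Pi$ of \cite{yrr} is
\begin{align}\label{eq:prior}
f=\sum_{a\in\Lambda_n}\theta_a\psi_a,\qquad
\theta_a\sim\pi_a=(1-\omega_a)\delta_0+\omega_ap(x)\,dx,\qquad\sigma\sim\pi_\sigma,
\end{align}
with all components independent. The density $p$ is bounded, and is bounded away from zero on some interval $[-R_0,R_0]$. The density $\pi_\sigma$ is positive and continuous on $(0,\infty)$. Father indices have $\omega_a=1$. All other indices satisfy
\[
n^{-\lambda}\leq\omega_{\bj,\bk}\leq\min\{2^{-\sum_lj_l(1+\mu_l)},1/2\}
\]
for fixed $\lambda>0$ and $\mu_l>1/2$. In particular $\sum_a\omega_a\lesssim1$. We set $\theta_a=0$ for $a\notin\Lambda_n$.

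Let $G_n(\bx)=n^{-1}\#\{i:\bX_i\leq\bx\}$ and $U(\bx)=\prod_lx_l$. We assume that for some fixed $\kappa\geq0$,
\begin{align}\label{eq:design}
\sup_{\bx\in[0,1]^d}|G_n(\bx)-U(\bx)|\lesssim\Delta_n:=(\log n)^\kappa/n.
\end{align}
The hypothesis of \cite{yrr} is the case $\kappa=0$. The Hammersley points satisfy \eqref{eq:design} with $\kappa=d-1$, see \cite[Chapter 3]{nied}.

\begin{definition}[Anisotropic ball]\label{def:ball}
For $\bal\in(0,\eta+1)^d$ and $R,B>0$, let $\mathcal{F}^{\bal}(R,B)$ be the set of continuous functions $f$ on $[0,1]^d$ such that $|\langle f,\psi_a\rangle|\leq R$ for all $a$, and
\begin{align}\label{eq:approx}
\|f-K_{\bW}f\|_\infty\leq B\sum_{l=1}^d2^{-\alpha_lW_l}\qquad\text{for all }\bW\geq\bN.
\end{align}
\end{definition}

\begin{remark}\label{rem:ball}
For $d=1$, the ball $\mathcal{B}^\alpha_{\infty,\infty}(R)$ of \cite{yrr} consists of the continuous $f$ with
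\[
\max_k|\langle f,\psi_{N-1,k}\rangle|+\sup_{j\geq N}2^{(\alpha+1/2)j}\max_k|\langle f,\psi_{j,k}\rangle|\leq R.
\]
Let $\alpha\geq1/2$. Summing \eqref{eq:wavelet} over $j\geq W$ shows that this ball lies in $\mathcal{F}^\alpha(R,CR)$, where $C$ depends only on the wavelets.

For general $d$, the classical (Nikol'skii) anisotropic ball consists of the continuous $f$ whose sections in direction $l$ all lie in $\mathcal{B}^{\alpha_l}_{\infty,\infty}(R)$, for every $l$. If all $\alpha_l\geq1/2$, it also lies in $\mathcal{F}^{\bal}(R,CR)$, with $C$ depending on $d$ too. Indeed, \eqref{eq:approx} follows by projecting one variable at a time and using \eqref{eq:bernstein}. The coefficient bound follows by integrating first in $x_1$, since the other factors of $\psi_a$ have $L_1$-norm at most one.
\end{remark}

\begin{assumption}\label{ass}
The data follow \eqref{eq:model} with $\sigma=\sigma_0>0$ and $f=f_0\in\mathcal{F}^{\bal}(R,B)$, where $0<R\leq R_0-1/2$ and $B>0$ are fixed.
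\end{assumption}

We write $\mathrm{E}_0$ for the expectation under this law, and $\theta_a^0=\langle f_0,\psi_a\rangle$. Since $|\theta_a^0|\leq R_0-1/2$,
\begin{align}\label{eq:mass}
\pi_a([\theta_a^0-t,\theta_a^0+t])\geq2tn^{-\lambda}\inf_{[-R_0,R_0]}p\geq n^{-\lambda-1},\qquad a\in\Lambda_n.
\end{align}

\section{Adaptive posterior contraction}\label{sec:result}
Let $\alpha^*=d/\sum_l\alpha_l^{-1}$. The range of adaptation is that of \cite{yrr}:
\begin{align}\label{eq:range}
\mathbb{A}_{\br}=\left\{\bal:\frac{2(r_l+1)\alpha^*d}{2\alpha^*+d}<\alpha_l<\eta+1,\ l=1,\dotsc,d\right\}\subset\mathbb{A}:=\mathbb{A}_{\boldsymbol{0}}.
\end{align}
The next three results assume \eqref{eq:prior}, \eqref{eq:design} and Assumption \ref{ass} with $\bal\in\mathbb{A}$. We write $\mathbb{P}(\cdot)=\mathrm{E}_0\Pi(\cdot\,|\bY)$ for the joint law of the data and one draw from the posterior. The first result locates $\sigma$.

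\begin{proposition}\label{prop:sigma}
For every fixed $\delta>0$, we have $\mathbb{P}(|\sigma_0^2/\sigma^2-1|>\delta)\lesssim n^{-1/4}$.
\end{proposition}

Let $\Gamma_{ab}=\langle\psi_a,\psi_b\rangle_n$, and define the interference at $a\in\Lambda_n$ by
\begin{align}\label{eq:u}
u_a=\Gamma_{aa}^{-1}\sum_{b\neq a}\Gamma_{ab}(\theta_b^0-\theta_b).
\end{align}
The sum includes the indices $b\notin\Lambda_n$, and it does not involve $\theta_a$. The second result says that the posterior thresholds each coefficient, up to this interference. It does not require $u_a$ to be small.

\begin{proposition}\label{prop:key}
There are constants $C_0,\gamma>0$ such that, outside an event of $\mathbb{P}$-probability $O(n^{-1/4})$, the following hold for all $a\in\Lambda_n$:
\begin{enumerate}
\item[(i)] $|\theta_a-\theta_a^0|\leq2|u_a|+C_0t$;
\item[(ii)] if $a$ is not a father index and $|\theta_a^0|+|u_a|\leq\gamma t$, then $\theta_a=0$.
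\end{enumerate}
\end{proposition}

The main theorem follows from (i) and (ii) by a deterministic argument. The case $\br=\boldsymbol{0}$ concerns the regression function, and the other cases concern its derivatives.

\begin{theorem}[Adaptive $L_\infty$-contraction]\label{th:main}
Let $\br$ have integer entries $0\leq r_l<\eta+1$, and put
\[
\epsilon_{n,\br}=(n/\log n)^{-\frac{\alpha^*\{1-\sum_l(r_l/\alpha_l)\}}{2\alpha^*+d}}.
\]
There are constants $M,C>0$ such that for all large $n$,
\[
\sup_{\bal\in\mathbb{A}_{\br}}\ \sup_{f_0\in\mathcal{F}^{\bal}(R,B)}
\mathrm{E}_0\Pi\big(\|D^{\br}f-D^{\br}f_0\|_\infty>M\epsilon_{n,\br}\,\big|\,\bY\big)\leq Cn^{-1/4}.
\]
\end{theorem}

\subsection{Discussion: relation to the original statement}\label{sec:discussion}
Theorem 4.2 of \cite{yrr} has the same rates and range of adaptation, with the bound $(\log n)^d/n^\xi$ for some $\xi>0$. For $d=1$, Theorem \ref{th:main} and Remark \ref{rem:ball} give both of its parts, with $\xi=1/4$.

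Now let $d\geq2$. Roth \cite{roth} proved that any $n$ points in $[0,1]^d$ satisfy
\[
\sup_{\bx}|G_n(\bx)-U(\bx)|\geq c_d(\log n)^{(d-1)/2}/n,\qquad c_d>0.
\]
Thus the case $\kappa=0$ of \eqref{eq:design} is empty, which is why we allow $\kappa>0$. The regular grid suggested in \cite{yrr} has discrepancy at least $n^{-1/d}$, so for $d\geq2$ it is covered by neither theorem.

Once designs exist, two further points matter. First, the ball $\mathcal{B}^{\bal}_{\infty,\infty}(R)$ of \cite{yrr} is defined as in Remark \ref{rem:ball}, with the weight $2^{\sum_l\alpha_lj_l\{1/d+1/(2\alpha^*)\}}$ at level $\bj$. Such a product weight describes dominating mixed smoothness rather than anisotropic smoothness, see \cite{suv} for the two scales. Proposition 3.3 of \cite{yrr} asserts \eqref{eq:approx} for this ball, and Theorem \ref{th:main} covers all of its members for which that assertion holds. Second, \cite{yrr} fixes only the product $2^{|\bJ|}$, while we take its factors to be of equal order. Neither restriction can be dropped.

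\begin{proposition}\label{prop:needed}
Let $d\geq2$ and $\eta+1>d/2$ (otherwise $\mathbb{A}$ is empty). Take any design, and any truncation $\bJ\geq\bN$ with $2^{|\bJ|}\asymp1/t$.
\begin{enumerate}
\item[(a)] There is $\bal\in\mathbb{A}$ such that, for every $M$ and all large $n$, some $f_0$ in the ball $\mathcal{B}^{\bal}_{\infty,\infty}(R)$ of \cite{yrr} has $\Pi(\|f-f_0\|_\infty>M\epsilon_{n,\boldsymbol{0}}\,|\,\bY)=1$.
\item[(b)] If the conclusion of Theorem \ref{th:main} holds for $\br=\boldsymbol{0}$, then $2^{J_l}\asymp t^{-1/d}$ for every $l$.
\end{enumerate}
\end{proposition}

Nothing in this subsection is used in the proof of Theorem \ref{th:main}.

\section{Proofs}\label{sec:proof}
Put $s=d/(2\alpha^*)=\frac12\sum_l\alpha_l^{-1}$, $\varrho=\sum_lr_l/\alpha_l$ and $\epsilon_n=\epsilon_{n,\boldsymbol{0}}$. Then
\[
t=\epsilon_n^{1+s},\qquad\epsilon_{n,\br}=\epsilon_n^{1-\varrho}.
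\]
The lower bound in \eqref{eq:range} reads $(r_l+1)/\alpha_l<(1+s)/d$, and summing over $l$ gives $\varrho+2s<1+s$. Therefore, on $\mathbb{A}_{\br}$,
\begin{align}\label{eq:param}
\frac{d}{2\eta+2}<s<1-\varrho,\qquad\alpha_l>\frac{d}{1+s}>\frac d2,\qquad\epsilon_n\leq\sqrt t.
\end{align}
The fixed lower bound on $s$ keeps all constants uniform in $\bal$.

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{th:main}]
We work on the event where (i) and (ii) of Proposition \ref{prop:key} hold. Let $h=\max_{a\in\Lambda_n}|\theta_a-\theta_a^0|$ and $L=(\log n)^{d+\kappa}$. By Lemma \ref{lem:gram},
\begin{align}\label{eq:ubound}
|u_{\bj,\bk}|\leq2n^{-1/5}h+2^{1-|\bj|/2}Lt.
\end{align}
Insert this in (i) and take the maximum over $\Lambda_n$. This gives
\[
h\leq4n^{-1/5}h+(4L+C_0)t,\qquad\text{and hence}\qquad h\leq5Lt.
\]

Let $a=(\bj,\bk)\in\Lambda_n$ have $2^{|\bj|}>L^4$. Then $a$ is not a father index, and \eqref{eq:ubound} gives $|u_a|\leq(10Ln^{-1/5}+2/L)t\leq\gamma t/2$. So $|\theta_a-\theta_a^0|\leq(C_0+\gamma)t$ by (i), and $\theta_a=0$ whenever $|\theta_a^0|\leq\gamma t/2$ by (ii). Together these say that
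\[
|\theta_a-\theta_a^0|\lesssim\min\{t,|\theta_a^0|\}.
\]
At the remaining levels we use $h\leq5Lt$. By \eqref{eq:wavelet},
\begin{align*}
\|D^{\br}f-D^{\br}f_0\|_\infty&\lesssim Lt\sum_{2^{|\bj|}\leq L^4}2^{\br\cdot\bj+|\bj|/2}
+\sum_{\bj}2^{\br\cdot\bj+|\bj|/2}\min\Big\{t,\max_{\bk}|\theta^0_{\bj,\bk}|\Big\}\\
&\qquad+\|D^{\br}(f_0-K_{\bJ}f_0)\|_\infty.
\end{align*}
The first term is at most $t$ times a fixed power of $\log n$. It is $o(\epsilon_{n,\br})$, because $t/\epsilon_{n,\br}\leq\epsilon_n^s\leq t^{d/(4\eta+4)}$ by \eqref{eq:param}. The other two terms are $O(\epsilon_{n,\br})$ by Lemma \ref{lem:approx}.
\end{proof}

\subsection{The variance and the conditional posterior of one coefficient}

\begin{proof}[Proof of Proposition \ref{prop:sigma}]
Put $w=\sigma_0^2/\sigma^2$ and $S(f)=\|\bY-f\|_n^2/\sigma_0^2$. The likelihood is proportional to
\[
\exp\{-n[S(f)w-\log w]/2\}.
\]
Let $H$ be the orthogonal projection of $\mathbb{R}^n$ onto the span of the $q$ vectors $(\psi_a(\bX_i))_{i\leq n}$, $a\in\Lambda_n$. We have $\mathrm{E}_0\|H\beps\|_n^2\leq\sigma_0^2q/n$ and $\mathrm{Var}\,\|\beps\|_n^2=2\sigma_0^4/n$. So, outside an event of probability $O(n^{-1/4})$, both $\|H\beps\|_n^2$ and $|\|\beps\|_n^2-\sigma_0^2|$ are at most $n^{-1/4}$. Fix such data.

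By Lemma \ref{lem:approx}, $\|f_0-K_{\bJ}f_0\|_\infty=o(1)$. Hence every $f$ of the form \eqref{eq:prior} satisfies
\[
\|\bY-f\|_n\geq\|\beps-H\beps\|_n-\|f_0-K_{\bJ}f_0\|_\infty,\qquad\text{so that}\qquad S(f)\geq1-o(1).
\]
On $\mathcal{Q}=\{\max_{a\in\Lambda_n}|\theta_a-\theta_a^0|\leq t\}$, \eqref{eq:wavelet} gives $\|f-K_{\bJ}f_0\|_\infty\lesssim t\sqrt q=o(1)$, so that $S(f)\leq1+o(1)$. Also $\Pi(\mathcal{Q})\geq n^{-(\lambda+1)q}=e^{-o(n)}$ by \eqref{eq:mass}.

The continuous function $(w-\log w-1)/(1+w)$ is positive for $w\neq1$, and tends to $\infty$ at $0$ and to $1$ at $\infty$. It is therefore at least some $3c>0$ on $\{|w-1|>\delta\}$. On this set, as $S(f)\geq1-3c$, we get $S(f)w-\log w\geq1+3c$. On the other hand, $S(f)w-\log w\leq1+c$ on $\mathcal{Q}\times\mathcal{V}$, for a small fixed neighborhood $\mathcal{V}$ of $\sigma_0$. Bayes' formula now gives
\[
\Pi(|w-1|>\delta\,|\,\bY)\leq\frac{e^{-cn}}{\Pi(\mathcal{Q})\,\Pi(\sigma\in\mathcal{V})}\leq e^{-cn/2}.\qedhere
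\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
The design enters only through $1/2\leq\Gamma_{aa}\leq2$, which holds by Lemma \ref{lem:gram}. Fix $a\in\Lambda_n$ and condition on $\bY$, $\sigma$ and $(\theta_b)_{b\neq a}$. Completing the square shows that the conditional law of $\theta_a$ is proportional to
\begin{align}\label{eq:conditional}
\exp\left\{-\frac{n\Gamma_{aa}(x-y_a)^2}{2\sigma^2}\right\}\pi_a(dx),
\end{align}
where
\[
y_a=\Gamma_{aa}^{-1}\Big\langle\bY-\sum_{b\neq a}\theta_b\psi_b,\psi_a\Big\rangle_n=\theta_a^0+u_a+\frac{\sigma_0Z_a}{\sqrt{n\Gamma_{aa}}}
\]
and $Z_a=\sqrt{n/\Gamma_{aa}}\,\langle\beps,\psi_a\rangle_n/\sigma_0$ is standard normal under $\mathbb{P}$. Let $\delta=1/20$ and
\[
\mathcal{E}=\Big\{\max_{b\in\Lambda_n}Z_b^2\leq2\log n,\quad|\sigma_0^2/\sigma^2-1|\leq\delta\Big\}.
\]
By the Gaussian tail bound and Proposition \ref{prop:sigma}, $\mathbb{P}(\mathcal{E}^c)\lesssim q/n+n^{-1/4}\lesssim n^{-1/4}$. The event $\mathcal{E}$ and the numbers $u_a,y_a$ are determined by the conditioning variables. Assume from now on that $\mathcal{E}$ holds.

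(i) Let $v=|y_a-\theta_a^0|$, so that $v\leq|u_a|+2\sigma_0t$, and let $A=\{1+8\sigma_0^2(\lambda+2)\}^{1/2}$. If $|x-\theta_a^0|\leq t$, then $|x-y_a|\leq v+t$. If $|x-\theta_a^0|>2v+At$, then $|x-y_a|>v+At$. The squares of these two bounds differ by at least $(A^2-1)t^2$, whatever the value of $v$. By \eqref{eq:conditional}, \eqref{eq:mass} and $\sigma^2\leq2\sigma_0^2$, the conditional probability of $|\theta_a-\theta_a^0|>2v+At$ is at most
\[
n^{\lambda+1}\exp\left\{-\frac{(A^2-1)\log n}{8\sigma_0^2}\right\}=\frac1n.
\]
A union bound over the $q$ indices gives (i) with $C_0=A+4\sigma_0$.

(ii) Let $\gamma=\delta\sigma_0$. Suppose that $a$ is not a father index and $|\theta_a^0|+|u_a|\leq\gamma t$. Using $Z_a^2\leq2\log n$ twice,
\[
\frac{n\Gamma_{aa}y_a^2}{2\sigma^2}\leq\frac{1+\delta}{2}\Big(|Z_a|+\delta\sqrt{2\log n}\Big)^2
\leq\frac{1+\delta}{2}Z_a^2+3\delta\log n\leq\frac{1-\delta}{2}Z_a^2+\frac{\log n}{4}.
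\]
The conditional probability of $\theta_a\neq0$ is at most the ratio of the masses of the slab and the spike in \eqref{eq:conditional}. This ratio is at most
\[
\frac{\omega_a\|p\|_\infty}{1-\omega_a}\sqrt{\frac{2\pi\sigma^2}{n\Gamma_{aa}}}\exp\left\{\frac{n\Gamma_{aa}y_a^2}{2\sigma^2}\right\}
\lesssim\omega_an^{-1/4}e^{(1-\delta)Z_a^2/2}.
\]
Since $\mathrm{E}_0e^{(1-\delta)Z_a^2/2}=\delta^{-1/2}$ and $\sum_a\omega_a\lesssim1$, the probability that $\mathcal{E}$ holds and (ii) fails for some $a$ is $O(n^{-1/4})$.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:discussion}}

\begin{proof}[Proof of Proposition \ref{prop:needed}]
Take $\bal=(\alpha,\dotsc,\alpha)$, which lies in $\mathbb{A}$ when $d/2<\alpha<\eta+1$. Given a direction $l$, let $j_l=J_l$ and $j_{l'}=N_{l'}$ for $l'\neq l$, and put $f_0=c2^{-(\beta+1/2)|\bj|}\psi_{\bj,\bk}$. Every $f$ of the form \eqref{eq:prior} is orthogonal to $\psi_{\bj,\bk}$, so
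\begin{align}\label{eq:lower}
\|f-f_0\|_\infty\geq|\langle f_0,\psi_{\bj,\bk}\rangle|/\|\psi_{\bj,\bk}\|_1\gtrsim c2^{-\beta J_l}.
\end{align}

(a) With $\beta=\alpha/d$ and $c=R$, the function $f_0$ lies in the ball of \cite{yrr}. Choose $l$ with $2^{J_l}\lesssim t^{-1/d}$. Then \eqref{eq:lower} is at least of order $t^{\alpha/d^2}$. This is of larger order than $\epsilon_n=t^{2\alpha/(2\alpha+d)}$ when $2\alpha+d<2d^2$, which holds for $\alpha$ close to $d/2$.

(b) Take $\beta=\alpha$. The difference $f_0-K_{\bW}f_0$ is zero if $\bj<\bW$, and otherwise has supremum norm $O(c2^{-\alpha|\bj|})$. So $f_0\in\mathcal{F}^{\bal}(R,B)$ for a small fixed $c$. By \eqref{eq:lower}, the conclusion of Theorem \ref{th:main} forces $2^{-\alpha J_l}\lesssim t^{2\alpha/(2\alpha+d)}$ uniformly in $\alpha$. Letting $\alpha\downarrow d/2$ gives $2^{J_l}\gtrsim t^{-1/d}$ for every $l$. The reverse bounds follow from $2^{|\bJ|}\asymp1/t$.
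\end{proof}

\section{Technical lemmas}\label{sec:lemmas}
The first lemma collects the consequences of smoothness.

\begin{lemma}\label{lem:approx}
Let $\bal\in\mathbb{A}_{\br}$ and $f_0\in\mathcal{F}^{\bal}(R,B)$. Then
\begin{gather}
2^{|\bj|/2}|\theta^0_{\bj,\bk}|\lesssim2^{-\max_l\alpha_lj_l},\label{eq:decay}\\
\|D^{\br}(f_0-K_{\bJ}f_0)\|_\infty\lesssim\epsilon_{n,\br},\label{eq:bias}\\
\sum_{\bj}2^{\br\cdot\bj+|\bj|/2}\min\Big\{t,\max_{\bk}|\theta^0_{\bj,\bk}|\Big\}\lesssim\epsilon_{n,\br}.\label{eq:sum}
\end{gather}
By \eqref{eq:decay} and \eqref{eq:wavelet}, the wavelet series of $f_0$ converges absolutely and uniformly.
\end{lemma}

\begin{proof}
Let $l$ attain the maximum in \eqref{eq:decay}. If $j_l\geq N_l$, then $\psi_{\bj,\bk}$ is orthogonal to $K_{\bW}f_0$ whenever $W_l=j_l$. Letting the other entries of $\bW$ tend to infinity in \eqref{eq:approx} gives $|\theta^0_{\bj,\bk}|\leq B2^{-\alpha_lj_l}\|\psi_{\bj,\bk}\|_1$. If $j_l=N_l-1$, the maximum is bounded, and we use $|\theta^0_{\bj,\bk}|\leq\|f_0\|_\infty\|\psi_{\bj,\bk}\|_1$ with $\|f_0\|_\infty\leq\|K_{\bN}f_0\|_\infty+dB\lesssim1$. In both cases \eqref{eq:decay} follows from \eqref{eq:wavelet}.

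For $i\geq0$ define $\bW^i$ by $W_l^i=\lceil\alpha_l^{-1}\log_2(2^i/\epsilon_n)\rceil$. Then $\bW^i\geq\bN$ for large $n$, and
\begin{align}\label{eq:levels}
2^{-\alpha_lW_l^i}\leq2^{-i}\epsilon_n,\qquad2^{\br\cdot\bW^i}\lesssim(2^i/\epsilon_n)^\varrho,\qquad t2^{|\bW^i|/2}\lesssim2^{si}\epsilon_n.
\end{align}

For \eqref{eq:bias}, put $g=f_0-K_{\bJ}f_0$ and $P_i=K_{\bW^i}$. By \eqref{eq:approx} and \eqref{eq:param}, $\|g\|_\infty\lesssim\sum_lt^{\alpha_l/d}\lesssim\epsilon_n$. The projections commute, so $g-P_ig=(I-K_{\bJ})(f_0-P_if_0)$, which has supremum norm $O(2^{-i}\epsilon_n)$ by \eqref{eq:bernstein} and \eqref{eq:approx}. Apply \eqref{eq:bernstein} to each term of the telescoping series $g=P_0g+\sum_{i\geq0}P_{i+1}(g-P_ig)$. As $1-\varrho>s$, we obtain
\[
\|D^{\br}g\|_\infty\lesssim\sum_{i\geq0}(2^i/\epsilon_n)^\varrho\,2^{-i}\epsilon_n\lesssim\epsilon_n^{1-\varrho}.
\]
The same estimate applies to every $\br'\leq\br$, which justifies termwise differentiation.

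For \eqref{eq:sum}, let $\mathcal{S}_i=\{\bj:\bj<\bW^i\}$. The levels in $\mathcal{S}_0$ contribute $O(t2^{\br\cdot\bW^0+|\bW^0|/2})=O(\epsilon_n^{1-\varrho})$. For $i\geq1$ and $\bj\in\mathcal{S}_i\setminus\mathcal{S}_{i-1}$, \eqref{eq:decay} gives $2^{|\bj|/2}|\theta^0_{\bj,\bk}|\lesssim2^{-i}\epsilon_n$. Use $\min\{x,y\}\leq x^\tau y^{1-\tau}$ with $\tau=s/4$. By \eqref{eq:levels} and \eqref{eq:param}, these levels contribute at most a constant times
\[
(2^i/\epsilon_n)^\varrho(2^{-i}\epsilon_n)^{1-\tau}\sum_{\bj\in\mathcal{S}_i}(t2^{|\bj|/2})^\tau
\lesssim\epsilon_n^{1-\varrho}\,2^{i\{\varrho-1+\tau(1+s)\}}\leq\epsilon_n^{1-\varrho}\,2^{-si/2}.
\]
Summing over $i$ finishes the proof.
\end{proof}

The second lemma is the only place where the design condition is used.

\begin{lemma}\label{lem:gram}
Assume \eqref{eq:design}, and let $\bal\in\mathbb{A}$, $f_0\in\mathcal{F}^{\bal}(R,B)$ and $L=(\log n)^{d+\kappa}$. For every $a=(\bj,\bk)\in\Lambda_n$,
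\[
|\Gamma_{aa}-1|+\sum_{b\in\Lambda_n\setminus\{a\}}|\Gamma_{ab}|\leq n^{-1/5},\qquad
\sum_{b\notin\Lambda_n}|\Gamma_{ab}\theta_b^0|\leq2^{-|\bj|/2}Lt.
\]
\end{lemma}

\begin{proof}
A Lipschitz function $g$ on $[0,1]$ can be written as $g(x)=\nu([x,1])$, where the signed measure $\nu=g(1)\delta_1-g'(z)\,dz$ has total variation $V(g)=|g(1)|+\|g'\|_1$. Fubini's theorem then gives the Koksma--Hlawka inequality for products:
\begin{align}\label{eq:kh}
\Big|\int\prod_lg_l(x_l)\,d(G_n-U)\Big|=\Big|\int(G_n-U)\,d(\nu_1\otimes\dots\otimes\nu_d)\Big|\lesssim\Delta_n\prod_lV(g_l).
\end{align}
In one variable, the product rule and \eqref{eq:wavelet} give
\begin{align*}
\sum_{k'}V(\psi_{j,k}\psi_{j',k'})&\leq V(\psi_{j,k})\Big\|\sum_{k'}|\psi_{j',k'}|\Big\|_\infty+\|\psi_{j,k}\|_1\Big\|\sum_{k'}|\psi'_{j',k'}|\Big\|_\infty\\
&\lesssim2^{(j'-j)/2}(2^j+2^{j'}).
\end{align*}
We claim that for every level $\bj'$,
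\begin{align}\label{eq:block}
\sum_{\bk'}\big|\langle\psi_a,\psi_{\bj',\bk'}\rangle_n-\langle\psi_a,\psi_{\bj',\bk'}\rangle\big|
\lesssim2^{(|\bj'|-|\bj|)/2}\min\Big\{1,\ \Delta_n\prod_l(2^{j_l}+2^{j'_l})\Big\}.
\end{align}
The second entry of the minimum comes from the two preceding displays. For the first, bound the left side by a constant times $2^{|\bj'|/2}\int|\psi_a|\,d(G_n+U)$. By \eqref{eq:kh} applied to $|\psi_a|$, the integral is $O(2^{-|\bj|/2}+\Delta_n2^{|\bj|/2})$, which is $O(2^{-|\bj|/2})$ because $\Delta_nq\leq1$.

Summing \eqref{eq:block} over $\bj'<\bJ$ gives $O(\Delta_nq^{3/2})=o(n^{-1/5})$. This is the first assertion.

For any other level $\bj'$, put $m=\max_lj'_l$. Then $2^m\gtrsim t^{-1/d}$, so the product in \eqref{eq:block} is $O(2^{dm})$. Since every $\alpha_l>d/2$, \eqref{eq:decay} gives $2^{|\bj'|/2}|\theta^0_{\bj',\bk'}|\lesssim2^{-dm/2}$. At most $d(m+1)^{d-1}$ levels share a value of $m$, and $\langle\psi_a,\psi_b\rangle=0$ for $b\notin\Lambda_n$. Hence
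\[
2^{|\bj|/2}\sum_{b\notin\Lambda_n}|\Gamma_{ab}\theta_b^0|\lesssim\sum_{m\geq0}(m+1)^{d-1}\min\{2^{-dm/2},\Delta_n2^{dm/2}\}\lesssim(\log n)^{d-1}\sqrt{\Delta_n},
\]
where the last sum is split at $2^{dm}=1/\Delta_n$. The right side is $o(Lt)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{castillo} Castillo, I. (2014). On Bayesian supremum norm contraction rates. \emph{Ann. Statist.} 42, 2058--2091.
\bibitem{csv} Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\bibitem{cdv} Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Appl. Comput. Harmon. Anal.} 1, 54--81.
\bibitem{gvz} Gao, C., van der Vaart, A. W. and Zhou, H. H. (2015). A general framework for Bayes structured linear models. arXiv:1506.02174.
\bibitem{gn11} Gin\'e, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\leq r\leq\infty$. \emph{Ann. Statist.} 39, 2883--2911.
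\bibitem{hrs} Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.} 43, 2259--2295.
\bibitem{lounici} Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. \emph{Electron. J. Stat.} 2, 90--102.
\bibitem{naulet} Naulet, Z. (2018). Adaptive Bayesian density estimation in sup-norm. arXiv:1805.05816.
\bibitem{nvs} Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. \emph{Ann. Statist.} 25, 38--76.
\bibitem{nied} Niederreiter, H. (1992). \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, Philadelphia.
\bibitem{rr} Ro\v{c}kov\'a, V. and Rousseau, J. (2021). Ideal Bayesian spatial adaptation. arXiv:2105.12793.
\bibitem{roth} Roth, K. F. (1954). On irregularities of distribution. \emph{Mathematika} 1, 73--79.
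\bibitem{suv} Sch\"afer, M., Ullrich, T. and Vedel, B. (2019). Hyperbolic wavelet analysis of classical isotropic and anisotropic Besov--Sobolev spaces. arXiv:1912.08034.
\bibitem{yg} Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. \emph{Ann. Statist.} 44, 1069--1102.
\bibitem{yrr} Yoo, W. W., Rivoirard, V. and Rousseau, J. (2017). Adaptive supremum norm posterior contraction: wavelet spike-and-slab and anisotropic Besov spaces. arXiv:1708.01909.
\end{thebibliography}
\end{document}
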